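# REDUCED ORDER DEAD-BEAT OBSERVERS FOR A BIOREACTOR WITH MANY SPECIES

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask when the substrate concentration determines the populations of $n$ competing species from every positive initial state. For a batch culture of two species with Michaelis–Menten kinetics, this is known to happen exactly when the species are not identical. We show that this criterion fails for every $n\ge3$. We list all exceptions for $n=3$, and for $n\ge4$ we confine them to an explicit countable union of parameter subspaces of codimension at least six. For every $n$, such a culture is strongly observable in arbitrarily short time if the mortality rates, or the maximal net growth rates, are pairwise distinct. The first condition also suffices for analytic kinetics whose consumption rates vanish to the same order at zero.

**Keywords:** observer design, chemostat, strong observability, Puiseux series.

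## 1. Introduction

The composition of a mixed culture is much harder to measure than its nutrient level. We study its reconstruction from the output $s$ of the model (see [12])

$$\dot x_i=(\mu_i(s)-D-b_i)x_i\quad(i=1,\dots,n),\qquad \dot s=D(s_{in}-s)-\sum_{i=1}^n g_i(s)x_i .\tag{1.1}$$

The populations $x_i$ and the substrate $s$ are positive. The dilution rate $D$ and the feed $s_{in}$ are nonnegative inputs, and $b_i\ge0$ are the mortality rates. The growth rates $\mu_i$ and the consumption rates $g_i$ are bounded $C^1$ functions on $[0,\infty)$, zero at $0$ and positive elsewhere. Our main concern is the batch culture with Michaelis–Menten kinetics:

$$\dot x_i=\Big(\frac{a_is}{k_i+s}-b_i\Big)x_i,\qquad \dot s=-\sum_{i=1}^n\frac{a_is}{k_i+s}\,x_i,\qquad a_i,k_i>0.\tag{1.2}$$

We identify species $i$ with the triple $(a_i,k_i,b_i)$, and call $\lambda_i:=a_i-b_i$ its maximal net growth rate.

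Observers for bioreactors are treated in [1,2,4,10]. Differential algebra provides identifiability tests for a given model at generic initial values [5], whereas a global dead-beat observer requires observability at every state. The closest work is that of Karafyllis and Jiang [6], based on their observer design [7]. Their Theorem 3.5 says that (1.2) with $n=2$ is strongly observable, in any time $r>0$, if and only if the two species differ. They name $n\ge3$ as a direction for further work. We know of no corresponding result for $n\ge3$.

We prove the following.

- For every $n$, failure of strong observability of (1.2) forces explicit coincidences or rational relations among the parameters (Theorem 3.4). For $n=2$ this is Theorem 3.5 of [6].
- For $n\ge4$, the criterion "the species are pairwise distinct" is exact outside a countable union of subspaces of codimension at least six (Corollary 3.5).
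- For $n=3$, the criterion has exactly four families of exceptions (Theorem 3.7). Exceptions exist for every $n\ge3$ (Example 3.9).
- Distinct mortality rates suffice for any batch culture with analytic kinetics whose $g_i$ vanish to the same order at $0$ (Theorem 3.1).
- For $n\ge2$, rational kinetics with $g_i(\infty)>0$, and distinct numbers $\mu_i(\infty)-b_i$, coexistence equilibria are the only states that a constant input fails to distinguish (Theorem 3.2).

The proofs expand the field generated by one trajectory at $s=0$ and at $s=\infty$, values which the trajectory need not approach. The use of valuations to study differential fields is classical; see, e.g., Rosenlicht [11].

**Notations.** A dot denotes $d/dt$, a prime denotes $d/ds$, and $f\propto g$ means that $f/g$ is a nonzero constant. For a field $L$, $L\{\{z\}\}=\bigcup_N L((z^{1/N}))$ is the field of Puiseux series, and $\operatorname{ord}f$ is the least exponent occurring in $f$. We write $O(z^m)$ for a series of order at least $m$, and $o(1)$ for one of positive order.

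## 2. Review of Known Results and a Key Lemma

**Definition 2.1 ([7]):** *An input strongly distinguishes a state in time $r>0$ if, under this input, no other initial state gives the same output on $[0,r]$. The system is strongly observable in time $r$ if this holds for all admissible inputs and all states.*

The next criterion is a special case of [7, Proposition 2.3].

**Lemma 2.2:** *An input strongly distinguishes a state of (1.1) in time $r$ if and only if the functions $g_i(s(t))x_i(t)$, $i=1,\dots,n$, are linearly independent on $[0,r]$.*

**Proof:** A second solution with the same output has populations $(1+c_i)x_i$ with constant $c_i$, and the substrate equation gives $\sum c_ig_i(s)x_i=0$. Conversely, such a relation, scaled so that $|c_i|<1$, yields a second positive solution with the same output. ◁

Independence gives the observer of [6,7]. Put

$$\varphi_i(t)=\exp\int_0^t(\mu_i(s)-D-b_i),\quad q_i(t)=\int_0^t g_i(s)\varphi_i,\quad p(t)=s(0)-s(t)+\int_0^tD(s_{in}-s).$$

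Then $p(t)=q(t)^Tx(0)$. Under the condition of Lemma 2.2 the matrix below is invertible, and

$$x(r)=\operatorname{diag}(\varphi_i(r))\Big(\int_0^r qq^T\,dt\Big)^{-1}\int_0^r qp\,dt.\tag{2.1}$$

The observer integrates a copy of the population equations and resets it by (2.1) every $r$ time units. For a strongly observable system its estimate is exact for $t\ge r$ [7, Corollary 2.11].

We use the following standard facts, in characteristic zero (see [3] and [9, Chapter II]).

**(F1)** If $L$ is algebraically closed, so is $L\{\{z\}\}$.

**(F2)** A derivation extends uniquely across an algebraic field extension.

**(F3)** Let $R$ be a finitely generated integral $\mathbb C$-algebra and let $z\neq0$ belong to a prime ideal $\mathfrak q$. There is a prime $\mathfrak p$ with $z\in\mathfrak p\subseteq\mathfrak q$ and $\operatorname{trdeg}R/\mathfrak p=\operatorname{trdeg}R-1$. There is also a discrete valuation of $\operatorname{Frac}R$ which is nonnegative on $R$ and, within $R$, positive exactly on $\mathfrak p$.

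**(F4)** Every extension of the $z$-adic order of $L(z)$ to a finite extension field is induced by an $L(z)$-embedding of that field into $\overline L\{\{z\}\}$.

Fix a constant input and a solution for which $s(t)$ is not constant. We consider two settings.

**(H0)** $D=0$, the functions $\mu_i,g_i$ are real analytic on $[0,\infty)$, including at $0$, and the $g_i$ vanish to the same order at $0$. Put $z=s$. Let $K$ be the fraction field of the complex-valued real analytic functions on $[0,\infty)$. For rational kinetics take $K=\mathbb C(s)$ instead.

**(H∞)** The functions $\mu_i,g_i$ are rational and $g_i(\infty)>0$. Put $z=1/s$ and $K=\mathbb C(s)$.

In both settings Laurent expansion embeds $K$ in $\mathbb C((z))$, and the $g_i$ have a common order. Let $\eta_i\neq0$ be their leading coefficients. The system reads

$$\dot x_i=\nu_ix_i,\qquad \dot z=Hz,\qquad H=h_0+\sum_i h_ix_i,\tag{2.2}$$

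where $\nu_i=\mu_i-b_i-D$, and all $\nu_i,h_i$ are elements of $K$ of nonnegative order. Indeed, $h_0=0$ and $h_i=-g_i/s$ under (H0), while $h_0=D(1-s_{in}z)$ and $h_i=zg_i$ under (H∞). The constant term of $\nu_i$ is

$$\nu_i^0=-b_i\ \text{ under (H0)},\qquad \nu_i^0=\mu_i(\infty)-b_i-D\ \text{ under (H}\infty).$$

The solution is analytic in $t$, and composition with $s(t)$ embeds $K$ in the field of meromorphic germs at $t=0$. Inside that field let

$$F=K(x_1,\dots,x_n).$$

The field $F$ is closed under $d/dt$.

Let $\zeta_1,\dots,\zeta_d$ be Laurent monomials in the $x_i$ that form a transcendence basis of $F$ over $K$. Let $L$ be the algebraic closure of $\mathbb C(\zeta_1,\dots,\zeta_d)$. An *expansion* of $F$ is an embedding $F\to L\{\{z\}\}$ that fixes the $\zeta_j$ and sends each element of $K$ to its Laurent series. Expansions exist by (F1), because the $\zeta_j$ are algebraically independent over $\mathbb C((z))$ in $L\{\{z\}\}$.

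**Lemma 2.3:** *Assume (H0) or (H∞). In any expansion write $x_i=\ell_iz^{m_i}(1+o(1))$ with $\ell_i\ne0$. Then:*

**(a)** $\operatorname{ord}H\ge0$.

**(b)** *If $d=0$, then $\nu_i^0=m_iH_0$ for all $i$, where $H_0$ is the constant term of $H$.*

**(c)** *Suppose that $\sum_{i\in J}c_ig_ix_i=0$, where $J\neq\emptyset$ and the $c_i$ are nonzero constants. Put $m=\min_{i\in J}m_i$, and split $J$ into classes according to the value of $\nu_i^0$. Then every class $C$ satisfies*

$$\operatorname{ord}\sum_{i\in C}c_i\eta_ix_i>m.$$

*In particular, two indices in $J$ have the same $\nu_i^0$.*

**Proof:** We have $\dot\zeta_j=\beta_j\zeta_j$, where $\beta_j$ is an integer combination of the $\nu_i$. Extend $\partial_j=\zeta_j\,\partial/\partial\zeta_j$ to $L$, and then coefficientwise to $L\{\{z\}\}$. The derivation $Hz\partial_z+\sum\beta_j\partial_j$ agrees with $d/dt$ on $K$ and on the $\zeta_j$. By (F2) it does so on $F$. Applying it to $x_i$ gives

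$$\nu_i=H\,(m_i+o(1))+\sum_j\beta_j\Big(\frac{\partial_j\ell_i}{\ell_i}+o(1)\Big).\tag{2.3}$$

If $\operatorname{ord}H<0$, then (2.3) forces $m_i=0$ for every $i$. But then (2.2) gives $\operatorname{ord}H\ge0$. This contradiction proves (a).

Let $\beta_j^0$ be the constant term of $\beta_j$, and put $\delta=\sum\beta_j^0\partial_j$. The constant terms in (2.3) give

$$\delta\ell_i+m_iH_0\ell_i=\nu_i^0\ell_i.\tag{2.4}$$

For $d=0$ this is (b).

For (c), put $\Lambda_C=\sum_{i\in C,\ m_i=m}c_i\eta_i\ell_i$. The lowest possible coefficient in the given relation is $\sum_C\Lambda_C$, so this sum is zero. By (2.4), the $\Lambda_C$ lie in different eigenspaces of the $\mathbb C$-linear map $\ell\mapsto\delta\ell+mH_0\ell$ of $L$. Hence all of them vanish. A class containing an index with $m_i=m$ must therefore contain a second one. ◁

## 3. Strong Observability of the Bioreactor

### 3.A. Batch culture with analytic kinetics

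**Theorem 3.1:** *Consider (1.1) with $D\equiv0$ and arbitrary $n$. Let $\mu_i,g_i$ be real analytic on $[0,\infty)$, and let the $g_i$ vanish to the same order at $0$. If $b_1,\dots,b_n$ are pairwise distinct, then the system is strongly observable in every time $r>0$.*

**Proof:** Since $\dot s<0$, every solution falls under (H0). Lemma 2.3(c) excludes a linear relation among the $g_ix_i$, and Lemma 2.2 applies. ◁

The hypotheses on the kinetics allow any mixture of Michaelis–Menten, Haldane and Tessier laws, with positive analytic variable yields.

### 3.B. Constant inputs and coexistence

For two species, coexistence prevents strong observability [6, Proposition 3.3]. The next theorem is a converse for constant inputs.

**Theorem 3.2:** *Let $n\ge2$, and let $\mu_i,g_i$ be rational with $g_i(\infty)>0$. Suppose that the numbers $\mu_i(\infty)-b_i$ are pairwise distinct. Then, for every $r>0$, a constant input strongly distinguishes a positive state of (1.1) in time $r$ if and only if that state is not an equilibrium for this input.*

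**Proof:** If $s(t)$ is not constant, apply Lemma 2.3(c) under (H∞) and Lemma 2.2. If $s(t)$ is constant, so is $\sum g_i(s)x_i$. Its second derivative is $\sum\nu_i^2g_i(s)x_i$, so all $\nu_i$ vanish and the state is an equilibrium. At an equilibrium the $n\geq 2$ functions $g_ix_i$ are constant, hence dependent. ◁

### 3.C. Batch culture with Michaelis–Menten kinetics and arbitrary $n$

**Definition 3.3:** *A nonempty set $I\subseteq\{1,\dots,n\}$ is **tied** if, in each of the lists $(k_i)_{i\in I}$, $(b_i)_{i\in I}$ and $(\lambda_i)_{i\in I}$, every value that occurs does so at least twice. The parameters are **resonant** if all $b_i$ are rational multiples of one number and all $\lambda_i$ are rational multiples of one number.*

A tied set with at most three elements consists of identical species.

**Theorem 3.4:** *Suppose that (1.2) is not strongly observable in some time $r>0$. Then both of the following hold:*

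**(i)** *Two species have the same $b_i$, and two species have the same $\lambda_i$.*

**(ii)** *There is a tied set, or else $n\ge3$ and the parameters are resonant.*

For example, without mortality it suffices for strong observability that the $a_i$ be pairwise distinct. It also suffices that the $k_i$ be pairwise distinct and that one ratio $a_i/a_j$ be irrational.

**Corollary 3.5:** *Let $n\ge4$. There is a countable union $E_n$ of linear subspaces of $\mathbb R^{3n}$, each of codimension at least six, with the following property. For parameters outside $E_n$ and any $r>0$, system (1.2) is strongly observable in time $r$ if and only if its species are pairwise distinct.*

To prepare the proofs, put

$$y_i=\frac{a_ix_i}{s+k_i}>0,\qquad Y=\sum_iy_i.$$

Then

$$\dot s=-sY,\qquad \dot y_i=\sigma_iy_i,\qquad \sigma_i=-b_i+\frac{s(a_i+Y)}{s+k_i}.\tag{3.1}$$

Both (H0) and (H∞) apply, with the same field $F=\mathbb C(s,x_1,\dots,x_n)$. Under (H0) we have $H=-Y$ and $\nu_i^0=-b_i$. Under (H∞) we have $H=Y$ and $\nu_i^0=\lambda_i$. By Lemma 2.2, strong observability fails exactly when some solution satisfies

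$$\sum_{i\in J}c_iy_i=0,\qquad J\ne\emptyset,\quad c_i\in\mathbb R\setminus\{0\}.\tag{3.2}$$

By analyticity, this condition does not depend on $r$.

**Lemma 3.6:** *Let a solution of (1.2) satisfy (3.2). Then:*

**(a)** *$|J|\ge2$, and if $|J|=2$ the two species in $J$ are identical.*

**(b)** *If $Y$ is transcendental over $\mathbb C(s)$, then $J$ contains a tied set.*

**(c)** *If $Y$ is algebraic over $\mathbb C(s)$, then $F=\mathbb C(s,Y)$.*

**Proof of (a):** Positivity gives $|J|\ge2$. If $J=\{i,j\}$, Lemma 2.3(c) in the two settings gives $b_i=b_j$ and $\lambda_i=\lambda_j$, so $a_i=a_j$. Since $y_i\propto y_j$, we have $\sigma_i=\sigma_j$. As $s(a_i+Y)>0$, it follows that $k_i=k_j$.

**Proof of (b):** We first expand at $Y=\infty$, and then carry the result to $s=0$ and $s=\infty$.

*Step 1: Expansion at $Y=\infty$.* Complete $s,Y$ to a transcendence basis of $F$ over $\mathbb C$ by elements $\zeta_j$ chosen among the $x_i$. Let $L$ be the algebraic closure of $\mathbb C(s,\zeta)$, and put $\varepsilon=1/Y$. By (F1), embed $F$ in $L\{\{\varepsilon\}\}$ over $\mathbb C(s,\zeta,\varepsilon)$. As in Lemma 2.3, on $F$ we have

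$$\frac d{dt}=-\varepsilon^{-1}s\,\partial_s+G\,\varepsilon\partial_\varepsilon+\sum_j\beta_j\partial_j,\qquad G=\dot\varepsilon/\varepsilon,\quad\beta_j\in\mathbb C(s).$$

Write $x_i=\ell_i\varepsilon^{m_i}(1+o(1))$. Applying this derivation to $x_i$ gives

$$-\varepsilon^{-1}\Big(\frac{s\,\partial_s\ell_i}{\ell_i}+o(1)\Big)+G\,(m_i+o(1))=O(1).$$

Some $m_i$ is negative, because $\sum y_i=\varepsilon^{-1}$. The equation for that index shows that $\operatorname{ord}G\ge-1$. If $G_{-1}$ is the coefficient of $\varepsilon^{-1}$ in $G$, then

$$s\,\partial_s\ell_i/\ell_i=m_iG_{-1}\quad\text{for all }i.\tag{3.3}$$

Let $I$ be the set of $i\in J$ at which $m_i$ takes its least value on $J$. Fix $i_0\in I$ and put $X_i=x_i/x_{i_0}$ for $i\in J$. Each $X_i$ has nonnegative order, and its constant term $\xi_i$ is nonzero exactly for $i\in I$. By (3.3), all $\xi_i$ lie in the field $L_0=\{\ell\in L:\partial_s\ell=0\}$. Since $\partial_ss=1$, the element $s$ is transcendental over $L_0$.

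Dividing (3.2) by $x_{i_0}$ and taking constant terms gives

$$\sum_{i\in I}\frac{c_ia_i\xi_i}{s+k_i}=0\quad\text{in }L_0(s).$$

By uniqueness of partial fractions, no value occurs just once in $(k_i)_{i\in I}$.

*Step 2: The lists $(b_i)_{i\in I}$ and $(\lambda_i)_{i\in I}$.* Let $z$ be either $s$ or $1/s$, and let $R=\mathbb C[z,X_i:i\in J]\subset F$. Taking constant terms in $\varepsilon$ defines a homomorphism $R\to L_0[z]$. Setting $z=0$ then gives a homomorphism

$$R\to L_0,\qquad z\mapsto0,\quad X_i\mapsto\xi_i.$$

Let $\mathfrak q$ be its kernel. Choose $\mathfrak p\subseteq\mathfrak q$ and a valuation $v$ as in (F3), normalized by $v(z)=1$.

We claim that $v$ is induced by an expansion in the sense of Section 2. Choose a new family $\zeta_1,\dots,\zeta_{d'}$ among the $X_i$, whose residues form a transcendence basis of $R/\mathfrak p$. Nonzero polynomials in these elements have valuation zero. Hence $z,\zeta_1,\dots,\zeta_{d'}$ are algebraically independent, and $v$ is the $z$-adic order on the field they generate. By (F3), they form a transcendence basis of $\operatorname{Frac}R$.

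Choose $\zeta_{d'+1},\dots,\zeta_d$ among the $x_i$ to form a transcendence basis of $F$ over $\operatorname{Frac}R$. Extend $v$ to polynomials in these elements by taking the least valuation of the coefficients, and then extend it to $F$. Its restriction to $\mathbb C(\zeta_1,\dots,\zeta_d)(z)$ is the $z$-adic order. All $\zeta_j$ are Laurent monomials in the $x_i$, so (F4) proves the claim.

Since $v(X_i)\ge0$, the least value of $v(x_i)$ on $J$ is $v(x_{i_0})$. By Lemma 2.3(c), for every class $C$,

$$\sum_{i\in C}c_i\eta_iX_i\in\mathfrak p\subseteq\mathfrak q,\qquad\text{and so}\qquad\sum_{i\in C}c_i\eta_i\xi_i=0.$$

Thus no class meets $I$ in exactly one index. The classes are those of equal $b_i$ when $z=s$, and those of equal $\lambda_i$ when $z=1/s$. Together with Step 1, this shows that $I$ is tied.

**Proof of (c):** The field $F_0=\mathbb C(s,Y)$ is closed under $d/dt$, because $\dot s\in F_0$ and $Y$ is algebraic over $\mathbb C(s)$.

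We use a classical observation (cf. [8]). Nonzero elements $S_j\in F$ with $\dot S_j/S_j\in F_0$, no two of which have their ratio in $F_0$, are linearly independent over $F_0$. Indeed, take a shortest relation and absorb its coefficients, so that $\sum S_j=0$. Then $\sum(\dot S_j/S_j-\dot S_1/S_1)S_j=0$ is shorter, so all its coefficients vanish. This makes each $S_j/S_1$ constant, a contradiction.

Put $y_0=-Y$, so that $\sum_{i=0}^ny_i=0$. All logarithmic derivatives $\dot y_i/y_i$ lie in $F_0$. Group the $y_i$ according to whether their ratios lie in $F_0$. By the observation, the sum over each group vanishes. A group not containing $y_0$ has a positive sum, so there is only one group. Hence all $y_i$, and all $x_i$, lie in $F_0$. ◁

**Proof of Theorem 3.4:** Take a solution satisfying (3.2). Lemma 2.3(c), used in both settings, gives (i).

Suppose that there is no tied set. Lemma 3.6 gives $n\ge3$ and shows that $F$ is algebraic over $\mathbb C(s)$. Thus $d=0$. By Lemma 2.3(b) under (H0), all $b_i$ are rational multiples of one number. Under (H∞), the same follows for the $\lambda_i$. ◁

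**Proof of Corollary 3.5:** Use the linear coordinates $(k_i,b_i,\lambda_i)$. Let $E_n$ consist of the parameters that are resonant or admit a tied set $I$ with $|I|\ge4$. Resonant parameters lie in countably many subspaces of codimension $2(n-1)\ge6$. A tied set imposes at least $|I|/2\ge2$ independent equalities on each of three lists.

Outside $E_n$, Theorem 3.4 shows that failure of strong observability requires a tied set with at most three elements, and hence two identical species. Conversely, identical species give $y_i\propto y_j$. ◁

### 3.D. The complete answer for $n=3$

For $a,k>0$ and $\theta>2$, put $M=(\theta-2)k$ and $u=M-s$. Define six species by the second column of the following table, taking $\theta=3$ for $S_5$ and $S_6$. The last two columns are used in the proof.

| Species | $(a_i,k_i,b_i)$ | $\chi_i(s)$ | $\pi_i(s)$ |
|---|---|---|---|
| $S_1$ | $(a,\ k,\ 0)$ | $u$ | $1$ |
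| $S_2$ | $(2a,\ k,\ 0)$ | $u^2$ | $u$ |
| $S_3$ | $(\theta a,\ k,\ (\theta-2)a)$ | $su$ | $s$ |
| $S_4$ | $(2a,\ \theta k,\ 0)$ | $u(s+\theta k)$ | $s+k$ |
| $S_5$ | $(5a,\ k,\ 2a)$ | $s^2u$ | $s^2$ |
| $S_6$ | $(3a,\ 2k,\ 0)$ | $u^2(s+2k)$ | $k^2-s^2$ |

**Theorem 3.7:** *Let $n=3$ and $r>0$. System (1.2) fails to be strongly observable in time $r$ if and only if two species are identical or, for some $a,k>0$ and $\theta>2$, the species form one of the sets*

$$\{S_1,S_2,S_3\},\qquad\{S_1,S_2,S_4\},\qquad\{S_2,S_3,S_4\},\qquad\{S_1,S_5,S_6\}.$$

**Remark 3.8:** Take the species $(1,1,0)$, $(2,1,0)$ and $(2,3,0)$. Let $\dot s=-s(1-s)/(1+s)$ with $0<s(0)<1$. For every $C\in(0,1/4)$, the populations

$$x_1=(1-4C)(1-s),\qquad x_2=C(1-s)^2,\qquad x_3=C(1-s)(3+s)$$

solve (1.2) with this same output. A suitable mixture of the last two species thus imitates the first one exactly.

**Proof of Theorem 3.7:** *Sufficiency.* Identical species give $y_i\propto y_j$. For the four listed sets, let $s$ solve

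$$\dot s=-\frac{asu}{s+k},\qquad 0<s(0)<M.\tag{3.4}$$

Differentiation shows that $x_i=C_i\chi_i(s)$ solves the population equation of $S_i$. The ratio of $y_i$ to $au/(s+k)$ is then a positive constant times $C_i\pi_i(s)$.

For the four sets, respectively, the sums

$$1+u+s,\qquad 1+u+(s+k),\qquad 2u+s+(s+k),\qquad 1+s^2+(k^2-s^2)$$

are positive constants. We can therefore choose $C_i>0$ so that $Y=au/(s+k)$, which gives a positive solution of (1.2). In each set the three $\pi_i$ span a space of dimension two, so (3.2) holds.

*Necessity.* Suppose that the species are pairwise distinct and that (3.2) holds. There is no tied set. By Lemma 3.6, $J=\{1,2,3\}$, no two $y_i$ are proportional, and $F=\mathbb C(s,Y)$ is a finite extension of $\mathbb C(s)$.

We regard $F$ as the field of meromorphic functions on a compact Riemann surface. At a point above $s_0$, orders refer to Puiseux series in $s-s_0$, or in $1/s$ if $s_0=\infty$. We have

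$$x_i'/x_i=-\nu_i/(sY).\tag{3.5}$$

*Step 1: The poles of $Y$.* Suppose that $Y$ is constant. Then $F=\mathbb C(s)$, $Y>0$, and (3.1) gives

$$y_i\propto s^{b_i/Y}(s+k_i)^{-1-a_i/Y}.$$

These are nonconstant, pairwise nonproportional elements of the span of $1$ and $y_1$. Their three zero sets are therefore nonempty and disjoint. But all three lie in $\{0,\infty\}$, which is impossible.

So $Y$ has a pole, say above $s_0$. By Lemma 2.3(a), $s_0\ne0,\infty$. At this pole the right side of (3.5) has order greater than $-1$, so every $x_i$ has order zero. Hence $y_i$ has order $-1$ if $s_0=-k_i$, and order zero otherwise. Some $y_i$ must have a pole there, and by (3.2) at least two do.

After renumbering, $k_1=k_2=k$. Every pole of $Y$ lies above $-k$, and there $\operatorname{ord}Y\ge-1$. Write $\tilde k=k_3$.

*Step 2: $Y$ is rational in $s$.* Put $w_i=c_iy_i$ and $\rho=w_1/w_2$. Then $w_1+w_2+w_3=0$, and $Y=e_1w_1+e_2w_2$ for real constants $e_1,e_2$. Differentiating these two identities gives

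$$\rho=-\frac{\sigma_2-\sigma_3}{\sigma_1-\sigma_3},\qquad -sY'=\sigma_2+(\sigma_1-\sigma_2)\frac{e_1\rho}{e_1\rho+e_2}.\tag{3.6}$$

If $\tilde k=k$, then $\sigma_i-\sigma_j=\nu_i-\nu_j$. Thus $\rho$ is a nonconstant rational function of $s$, and $Y=-(\nu_1-\nu_2)\rho/(s\rho')$ is rational.

Now let $\tilde k\ne k$. Then $e_1\ne e_2$, since otherwise $Y=-e_1w_3$ would have order zero at its poles. There are two cases.

*Case A: $e_1e_2=0$, or the $\lambda_i$ are not all equal.* At any point above $\infty$, with $z=1/s$, we have $\sigma_i=\lambda_i+Y+O(z)$. We claim that

$$z\,dY/dz=Y+\lambda+O(z),\tag{3.7}$$

with $\lambda\in\{\lambda_1,\lambda_2\}$ independent of the point. If $e_1e_2=0$, this is immediate from (3.6). Otherwise exactly two $\lambda_i$ are equal, by Theorem 3.4(i). Up to exchanging 1 and 2, there are two possibilities.

- If $\lambda_1=\lambda_2$, then $\sigma_1-\sigma_2=O(z)$ and $\rho=-1+O(z)$.
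- If $\lambda_2=\lambda_3$, then $\rho=O(z)$.

In both, the last term of (3.6) is $O(z)$, which proves (3.7).

Comparing the terms with exponents in $[0,1)$ in (3.7) gives $Y=-\lambda+O(z)$. Hence $(s+k)(Y+\lambda)$ has no poles and is constant.

*Case B: $e_1e_2\ne0$ and $\lambda_1=\lambda_2=\lambda_3$.* Since species 1 and 2 differ, $b_1\ne b_2$. By Theorem 3.4(i) we may assume $b_3=b_2$, and then $a_3=a_2$.

At any point above $0$, let $Y_0$ be the value of $Y$ and let $m_i=\operatorname{ord}x_i$. Lemma 2.3(b) gives $b_i=m_iY_0$, so $Y_0\ne0$. Moreover,

$$\sigma_1-\sigma_3=b_2-b_1+O(s),\qquad\sigma_2-\sigma_3=\frac{s(a_2+Y)(\tilde k-k)}{(s+k)(s+\tilde k)}.$$

Therefore

$$m_1-m_2=\operatorname{ord}\rho=1+\operatorname{ord}(a_2+Y)\ge1.$$

Since $e_2\ne0$, it follows that $m_2=\operatorname{ord}Y=0$. Thus $b_2=0$ and $Y_0=b_1/m_1>0$. The displayed formula now gives $m_1=1$, so $Y_0=b_1$.

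By (3.6), $sY'=O(s)$, so $Y=b_1+O(s)$. Hence $(s+k)(Y-b_1)/s$ has no poles and is constant.

*Step 3: The form of $Y$.* We now have $F=\mathbb C(s)$. By Step 1, $W=(s+k)Y$ is a real polynomial of degree at most one, with $W(-k)\ne0$ and $W(s(0))>0$. It is a linear combination of $x_1$ and $x_2$. For each species with $k_i=k$, equation (3.5) reads

$$x_i'/x_i=(b_ik-\lambda_is)/(sW).\tag{3.8}$$

If $W$ is constant, rationality of $x_i$ forces $\lambda_i=0$. Then $x_1,x_2$ are multiples of positive powers of $s$, and $W$ cannot be a combination of them. If $W\propto s$, rationality forces $b_i=0$. Then $x_1,x_2$ are multiples of negative powers of $s$, which is again impossible.

Hence $W=au$, where $u=M-s$, $aM\ne0$ and $M\ne-k$. For $k_i=k$, equation (3.8) gives integers $\gamma_i,\alpha_i$ with

$$x_i\propto s^{\gamma_i}u^{\alpha_i},\qquad b_i=\gamma_iaM/k,\qquad\lambda_i=(\alpha_i+\gamma_i)a.\tag{3.9}$$

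If $\tilde k\ne k$, then (3.5) shows that the finite zeros and poles of $x_3$ lie in $\{0,M,-\tilde k\}$, and that

$$x_3'(-k)=0.\tag{3.10}$$

By (3.5), the function $x_i(s)$ determines $\nu_i$, and hence the species. It remains to show that the $x_i$ are multiples of the $\chi_i$ of a listed set.

*Step 4: The case $e_1e_2\ne0$.* When $\tilde k=k$ we can always arrange this case by renumbering, because $Y\propto w_1$ implies $Y\propto w_2+w_3$.

Put $f=e_1w_1/Y$. Then $f\propto x_1/u$ and $1-f\propto x_2/u$. The nonconstant rational function $f$ thus takes the values $0,1,\infty$ only at the three points $0,M,\infty$. By the Riemann–Hurwitz formula, these values have at least $\deg f+2$ preimages (the count used in [13]). Hence $\deg f=1$.

According to the position of the pole of $f$, and up to constant factors, $\{x_1,x_2\}$ is one of

$$\{su,u^2\},\qquad\{u/s,u^2/s\},\qquad\{1,s\}.$$

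The last pair is impossible, since $\nu_i\not\equiv0$. For the first two, the span of $x_1,x_2$ consists of the products of $\phi$ with polynomials of degree at most one, where $\phi=u$ and $\phi=u/s$ respectively.

The function $(s+k)x_3/(s+\tilde k)$ lies in this span and is proportional to neither $x_1$ nor $x_2$. If $\tilde k=k$, then (3.9) forces $x_3\propto u$. If $\tilde k\ne k$, this function vanishes at $-k$, so $x_3\propto\phi\cdot(s+\tilde k)$.

Suppose that $\phi=u/s$. Then $b_1=-aM/k\ge0$, so $aM<0$. Since $a(M-s(0))>0$, we get $a<0$ and $M>0$. The choice $x_3\propto u$ would give $a_3=a<0$. The choice $x_3\propto u(s+\tilde k)/s$ would give $x_3'\propto1+M\tilde k/s^2$, contradicting (3.10).

So $\phi=u$. The species with $x_i\propto u^2$ has $a_i=2a$, so $a>0$ and $M>s(0)>0$. Put $\theta=2+M/k$. If $\tilde k=k$, we obtain $\{S_1,S_2,S_3\}$. Otherwise (3.10) gives $\tilde k=M+2k=\theta k$, and we obtain $\{S_2,S_3,S_4\}$.

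*Step 5: The case $\tilde k\ne k$ and $e_1e_2=0$.* We may assume $e_2=0$. Then $x_1\propto u$, so $a=a_1>0$ and $0<s(0)<M$. The $y_i$ have no zeros or poles in $(0,M)$, and so are positive there. Also $y_2+y_3\propto Y$. Hence

$$f:=\frac{y_2}{y_2+y_3}=As^\gamma u^\alpha$$

is nonconstant and maps $(0,M)$ into $(0,1)$. This forces $A>0$ and $\alpha,\gamma\ge0$.

The polynomial

$$1-f\ \propto\ \frac{(s+k)\,x_3}{(s+\tilde k)\,u}$$

has a simple zero at $-k$, and its other zeros lie in $\{0,M,-\tilde k\}$. Since $|f|$ is strictly decreasing on $(-\infty,0]$, neither $0$ nor $-\tilde k$ is a zero.

If $f(M)\ne1$, then $f$ has degree one, and $f(-k)=1$ gives $f\propto u$. Thus $x_2\propto u^2$ and $x_3\propto u(s+\tilde k)$. By (3.10), $\tilde k=M+2k$, and we obtain $\{S_1,S_2,S_4\}$.

If $f(M)=1$, then $f=(s/M)^\gamma$. The $\gamma$ distinct zeros of $1-f$ are $M$ and $-k$, so $\gamma=2$ and $M=k$. Thus $x_2\propto s^2u$ and $x_3\propto u^2(s+\tilde k)$. By (3.10), $\tilde k=2k$, and we obtain $\{S_1,S_5,S_6\}$. ◁

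**Example 3.9:** Use (3.4) with $a=k=M=1$, and argue as in the sufficiency part above.

(a) For any $n\ge3$, take the pairwise distinct species $(1,1,0)$ and $(n-1+j,1,j)$, $j=0,\dots,n-2$. Their population equations are solved by multiples of $u$ and of $s^ju^{n-1-j}$. The corresponding functions $\pi_i$ are $1$ and $s^ju^{n-2-j}$. The identity

$$\sum_j\binom{n-2}{j}s^ju^{n-2-j}=1$$

gives both a positive solution and a relation (3.2). Thus distinctness of the species is insufficient for every $n\ge3$.

(b) Take the species $(2,1,0)$, $(2,3,0)$, $(3,5,0)$ and $(3,2,0)$. The corresponding populations are multiples of $u^2$, $u(s+3)$, $u(s+5)^2$ and $u^2(s+2)$. The functions $\pi_i$ are

$$1-s,\qquad 1+s,\qquad(s+1)(s+5),\qquad 1-s^2.$$

They are linearly dependent, and their combination with weights $7,1,1,1$ equals $14$. So the resonance alternative in Theorem 3.4 is needed even when the $k_i$ are pairwise distinct. ◁

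## 4. Concluding Remarks

For batch cultures with Michaelis–Menten kinetics, strong observability is now characterized completely for $n\le3$. For $n\ge4$ it is characterized outside an explicit exceptional set of codimension at least six. Whenever the sufficient conditions above hold, formula (2.1) recovers all populations from an arbitrarily short exact record of the substrate.

We have not determined which parameters inside the exceptional set are unobservable for $n\ge4$. In particular, we do not know whether pairwise distinct, nonresonant species that contain a tied set can fail to be strongly observable. Arbitrary time-varying inputs and the sensitivity of (2.1) to measurement noise are not addressed here.
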